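# WNGrad Without a Lipschitz Constant: When Can the Learning Rate Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

The WNGrad update of Wu, Ward and Bottou converges from any initial learning rate when the gradient of the loss is Lipschitz. The losses that motivated it have no Lipschitz constant: a step that is too long lands where the curvature is larger still. We determine how fast the curvature may grow before WNGrad fails to catch up. Suppose that the Hessian is bounded by a multiple of the $\rho$-th power of the loss. With the update in the order inherited from weight normalization, WNGrad converges on all such losses from all initializations if and only if $\rho<1/\sqrt2$. Below this threshold the squared gradient norm decreases at the rate $O(1/T)$ in the batch setting and $\tilde O(1/\sqrt T)$ in the stochastic setting, without convexity or bounded variance. The threshold for the corresponding AdaGrad update is $3/5$. We also find the exact threshold for any number of separate learning rates, and for the opposite order of updates. For bias-free networks with weight decay, WNGrad is always stable up to three layers with the square loss and up to six with the logistic loss. With one more layer, large learning rates make it diverge on linear networks from almost every starting point.

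## 1 Introduction

Consider minimizing a loss $f:\mathbb R^d\to\mathbb R$ from exact or stochastic gradients $g_k$. When $\nabla f$ is $L$-Lipschitz, a safe constant learning rate has to be chosen according to $L$. Guided by weight normalization (Salimans and Kingma, 2016), Wu, Ward and Bottou (2018) proposed to let the gradients choose it:

$$x_{k+1}=x_k-\frac{g_k}{b_k},\qquad b_{k+1}=b_k+\frac{\|g_k\|^2}{b_k}.\tag{1}$$

They called this WNGrad. In their batch analysis, $b_k$ increases until the gradient is small or $b_k$ passes $L$, and from then on the loss decreases.

This reasoning needs a fixed target $L$. For a neural network, or even for $f(x)=x^4$, there is none. An overshoot increases $b_k$, but it also increases the curvature that $b_k$ must reach. We ask which of the two grows faster. We measure the growth of curvature by

$$f\in C^2,\qquad f\ge1,\qquad \|\nabla^2f(x)\|\le Kf(x)^\rho\quad\text{for all }x,\tag{2}$$

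where $K>0$ and $\rho\ge0$, and we write $f\in\mathcal F(\rho,K)$. Up to adding a constant to $f$, this is the condition $\|\nabla^2f\|\le K_0+K_1(f-\inf f)^\rho$ of Liu et al. (2025). The Lipschitz case is $\rho=0$, and $1+\|x\|^p$ has $\rho=1-2/p$.

### 1.1 Adaptive Learning Rates Beyond Lipschitz Smoothness

Update (1) differs from AdaGrad-Norm (Ward et al., 2019) in two ways. First, apart from a constant factor, $b_{k+1}^2-b_k^2$ contains the extra term $\|g_k\|^4/b_k^2$. Second, the step is taken before $b_k$ is updated, as in weight normalization. We call this order *step-first*, and the opposite order *rate-first*. The step-first order keeps stochastic steps unbiased. Li and Orabona (2019) analyzed AdaGrad in this order under a global Lipschitz constant.

Without such a constant, most analyses use the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ of Zhang et al. (2020), which falls under $\rho=1$. Rate-first AdaGrad then converges on nonconvex losses if its step parameter is small in terms of $L_1$ (Faw et al., 2023; Wang et al., 2023). Wang et al. show that some such restriction is needed, and Crawshaw and Liu (2025) give lower bounds that cover step-first variants.

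For convex losses with exact gradients, Besançon and Le (2026) remove the restriction for rate-first AdaGrad-Norm. They also remove it for diagonal AdaGrad on a subclass containing $\|x\|_p^p$. Their results are the closest to ours for the rate-first order, in which steps have bounded length. Step-first updates have no such bound, and we know of no earlier guarantee for them from arbitrary initializations when $\rho>0$.

### 1.2 Repeated Overshoots

The following heuristic explains the answer. Write the update as

$$b_{k+1}=b_k\big(1+\|x_{k+1}-x_k\|^2\big)^{m/2},$$

with $m=2$ for WNGrad and $m=1$ for step-first AdaGrad-Norm. Suppose that $\|\nabla f(x)\|\approx\|x\|^q$ and that every step is a large overshoot. Then $X_k=\log\|x_k\|$ and $B_k=\log b_k$ satisfy

$$X_{k+1}\approx qX_k-B_k,\qquad B_{k+1}\approx B_k+mX_{k+1}.$$

This linear system has a real eigenvalue above $1$ exactly when $q\ge(1+\sqrt m)^2$. Below that value its solutions rotate, and the run of overshoots must end.

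With several learning rates, overshoots can move from one block of coordinates to another. Bounding them resembles scheduling contract algorithms on several processors. Indeed, our constant $q_{n,1}$ below is the optimal acceleration ratio found for that problem by Bernstein et al. (2002). We use a product potential, a device that also appears in the search lower bounds of Kupavskii and Welzl (2018).

### 1.3 Our contributions

Suppose that the coordinates form $n$ blocks, such as layers or neurons, each with its own learning rate. Define

$$q_{n,m}=\min_{r>1}\Big(r+\frac{mr}{r^n-1}\Big),\qquad \rho_{n,m}=\frac{q_{n,m}-1}{q_{n,m}+1}.\tag{3}$$

Differentiation gives

$$q_{n,2}=\frac{1+\sqrt{n^2+1}}{n}\big(n+\sqrt{n^2+1}\big)^{1/n},\qquad q_{n,1}=\frac{(n+1)^{1+1/n}}{n}.$$

In the batch setting, we prove that the step-first method converges on all of (2), from all initializations, exactly when $\rho<\rho_{n,m}$. For the rate-first method the condition is $\rho<1$.

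| Threshold for $\rho$ | $n=1$ | $n=2$ | $n=3$ | $n=10$ |
|---|---|---|---|---|
| WNGrad, step-first | $1/\sqrt2$ | 0.538 | 0.436 | 0.197 |
| AdaGrad, step-first | $3/5$ | 0.444 | 0.358 | 0.166 |
| Either, rate-first | 1 | 1 | 1 | 1 |

Thus the quartic term strictly enlarges the class of losses on which no tuning is needed. Using more learning rates shrinks that class, with $\rho_{n,m}\sim(\log n)/(2n)$.

In the stochastic setting, we prove that the thresholds are the same for finite sums, with no assumption that the iterates or gradients are bounded. Finally, we determine the critical depth of a neural network.

## 2 The Threshold for Batch Gradient Descent

Superscripts denote blocks. In this section $g_k=\nabla f(x_k)$.

> **Algorithm 1** WNGrad ($m=2$) and AdaGrad ($m=1$) with $n$ learning rates
>
> Choose $x_1\in\mathbb R^d$ and $b_1^1=\dots=b_1^n=b_1>0$. For $k=1,2,\dots$ and each block $i$:
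>
> 1. Set $u_k^i=\|g_k^i\|/b_k^i$ and $b_{k+1}^i=b_k^i\,(1+(u_k^i)^2)^{m/2}$.
> 2. Set $\hat b_k^i=b_k^i$ (step-first) or $\hat b_k^i=b_{k+1}^i$ (rate-first).
> 3. Set $s_k^i=g_k^i/\hat b_k^i$ and $x_{k+1}^i=x_k^i-s_k^i$.

**Remark 2.1 (The two orders).** Wu et al. define WNGrad by the step-first rule (1). Their algorithm boxes, theorems and experiments use the rate-first order, apart from the first step in some cases. Their experiments use one learning rate per neuron.

Put $\rho^*=\rho_{n,m}$ in the step-first order and $\rho^*=1$ in the rate-first order. Let

$$P=2+f(x_1)+K+b_1+1/b_1.$$

An exponent $C$ depends only on $\rho,n,m$, and may change from line to line.

**Theorem 2.2 (Critical growth of curvature).** *Consider Algorithm 1.*

**Case 1.** *If $\rho<\rho^*$, then for every $f\in\mathcal F(\rho,K)$ and all $x_1,b_1$,*

$$\sup_kf(x_k)\le P^C,\qquad \sup_{k,i}b_k^i\le P^C,\qquad \sum_{k=1}^\infty\|\nabla f(x_k)\|^2\le P^C.$$

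*In particular, $\min_{k\le T}\|\nabla f(x_k)\|^2\le\epsilon$ once $T\ge P^C/\epsilon$.*

**Case 2.** *If $\rho\ge\rho^*$, there are $K$, a function $f\in\mathcal F(\rho,K)$ on $\mathbb R^n$, and $x_1,b_1$ for which $f(x_k)\to\infty$ and $\|\nabla f(x_k)\|\to\infty$.*

With a single learning rate, divergence occurs on every sufficiently steep loss. Write $q^*=q_{1,m}=(1+\sqrt m)^2$.

**Theorem 2.3 (Divergence on all steep losses).** *Take $n=1$ and the step-first order. Suppose that $\|\nabla f(x)\|\ge c\|x\|^{q^*}$ outside some ball, where $c>0$. If $\nabla f(x_1)\ne0$, then for all sufficiently small $b_1$ we have $\|x_2\|\ge2$ and*

$$\|x_{k+1}\|\ge\|x_k\|^{1+\sqrt m}\qquad\text{for all }k\ge2.$$

For example, let $f(x)=1+\|Ax-y\|_p^p$ with $A$ injective and $p\ge2$. Then (2) holds with $\rho=1-2/p$, and convexity gives $\|\nabla f(x)\|\ge c\|x\|^{p-1}$ for large $x$. So from any point other than the minimizer, (1) converges for every initial learning rate if and only if

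$$p<4+2\sqrt2\approx6.83.$$

For step-first AdaGrad-Norm the condition is $p<5$.

**Remark 2.4 (Size of the exponent).** The exponent $C$ can be large, and this is a property of the algorithm. Run (1) on $1+x^6/6$ from $x_1=1$ and let $b_1\to0$. Substitution shows that $|x_2|,\dots,|x_7|$ have orders $b_1^{-1},b_1^{-4},b_1^{-11},b_1^{-24},b_1^{-41},b_1^{-44}$. We do not determine the best $C$.

The proofs rest on four lemmas, which are proved in Appendix A.1. The theorems are proved in Appendix A.2. Throughout, let

$$S_k=\max\big(\{1\}\cup\{\|s_l^i\|:l<k,\ i\le n\}\big).$$

In the rate-first order, $S_k=1$ for all $k$.

**Lemma 2.5.** *Let $f\in\mathcal F(\rho,K)$ with $\rho<1$. Set $V=f^{1-\rho}/(1-\rho)\ge1$ and $q=(1+\rho)/(1-\rho)$. Then $\nabla V=f^{-\rho}\nabla f$ and*

$$V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\tfrac K2\|y-x\|^2.$$

*Moreover, $\|\nabla V\|^2\le2KV$, $f^\rho\le V^{(q-1)/2}$, $f^{1+\rho}\le V^q$ and $\|\nabla f\|^2\le2KV^q$.*

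Note that $\rho<\rho_{n,m}$ is equivalent to $q<q_{n,m}$. The other three lemmas hold for arbitrary vectors $g_k$.

**Lemma 2.6.** *(a) For $l<k$,*

$$\|s_l^i\|^2\le S_k^2\min\{1,(u_l^i)^2\},\qquad \min\{1,(u_l^i)^2\}\le4\log(b_{l+1}^i/b_l^i).$$

*(b) For each $\eta>0$ there is $C_\eta$ such that $1\le v\le H(1+\log v)^3$ implies $v\le C_\eta H^{1+\eta}$.*

The next lemma is the main step. Below the threshold, overshoots die out however they are distributed among the blocks.

**Lemma 2.7.** *Take the step-first order, $1\le q<q_{n,m}$ and $A\ge2$. Suppose that $\|g_k^i\|\le Ab_1S_k^q$ whenever $k\le T$ and $\|s_k^i\|>1$. Then $S_{T+1}\le A^C$, where $C$ depends only on $q,n,m$.*

At the threshold, overshoots can sustain themselves.

**Lemma 2.8.** *Take $n=1$, the step-first order and $\Gamma\ge1$. Put $z_k=\|x_k\|^{m+\sqrt m}/b_k$. If*

$$\|x_k\|\ge1,\qquad z_k\ge32\,\Gamma^{k+1},\qquad \|g_k\|\ge\Gamma^{-k}\|x_k\|^{q^*},$$

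*then $\|x_{k+1}\|\ge\|x_k\|^{1+\sqrt m}$ and $z_{k+1}\ge32\,\Gamma^{k+2}$. Also, for fixed $x_1$ and $g_1\ne0$, both $\|x_2\|$ and $z_2$ tend to infinity as $b_1\to0$.*

## 3 The Threshold for Stochastic Gradient Descent

We now let $g_k$ be random, and write $\mathbb E_k$ for expectation given the history before $g_k$ is drawn. When the curvature is unbounded, the sampling noise usually is too. We therefore assume that, almost surely and for all $k$ and $i$,

$$\mathbb E_kg_k=\nabla f(x_k),\qquad \mathbb E_k\|g_k\|^2\le G^2f(x_k)^{1+\rho},\qquad \|g_k^i\|^2\le N\,\mathbb E_k\|g_k^i\|^2.\tag{4}$$

**Theorem 3.1.** *Let $f\in\mathcal F(\rho,K)$ with $\rho<\rho^*$, and assume (4). Fix $T\ge1$ and $\delta\in(0,1)$, and put $Q=P+G+N+\log(T/\delta)$. For all $x_1,b_1$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\frac1T\sum_{k=1}^T\|\nabla f(x_k)\|^2\le\frac{Q^C}{\sqrt T}.$$

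**Remark 3.2.** Let $f=\frac1N\sum_{j=1}^Nf_j$ with each $f_j\in\mathcal F(\rho,K)$ and $\rho<1$, and sample one term uniformly at each step. Then $f\in\mathcal F(\rho,K)$ by Jensen's inequality. Lemma 2.5 and $f_j\le Nf$ give (4) with $G^2=2KN^\rho/(1-\rho)$. The threshold cannot be raised, because the exact gradients in the examples for Case 2 of Theorem 2.2 satisfy (4) with $N=1$.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Proof of Theorem 3.1.** Take $V$ and $q$ from Lemma 2.5, and set $V_k=V(x_k)$ and $\bar V_k=\max_{l\le k}V_l$. Define

$$\bar u_k^i=\frac{(N\,\mathbb E_k\|g_k^i\|^2)^{1/2}}{b_k^i},\qquad a_k=\sum_i\min\{1,(\bar u_k^i)^2\},\qquad A_k=\sum_{l<k}a_l.$$

These are known before $g_k$ is drawn, and $u_k^i\le\bar u_k^i$. Below, $l<k\le T+1$.

First we bound $A_k$. We have $\|g_l\|^2\le NG^2\bar V_k^q$ and $(b_{l+1}^i)^2\le(b_l^i)^2+2\|g_l\|^2+\|g_l\|^4/b_1^2$. Therefore

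$$b_k^i\le Q^C\bar V_k^q\sqrt k.\tag{5}$$

Let $Y_l=\frac1n\sum_i\min\{1,(u_l^i)^2\}\in[0,1]$. Since $\min\{1,t\bar u^2\}\ge t\min\{1,\bar u^2\}$ for $t\in[0,1]$, we have $\mathbb E_lY_l\ge a_l/(nN)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process

$$\exp\Big(\frac{A_k}{2nN}-\sum_{l<k}Y_l\Big)$$

is a supermartingale. Ville's inequality, Lemma 2.6(a) and (5) show that, with probability at least $1-\delta/2$, for all $k\le T+1$,

$$A_k\le2nN\Big(4\max_i\log\frac{b_k^i}{b_1}+\log\frac2\delta\Big)\le Q^C(1+\log\bar V_k).\tag{6}$$

Next we separate out the steps that are sure to be short. Let $\tilde s_l^i=g_l^i/b_l^i$ if $\bar u_l^i\le1$, and $\tilde s_l^i=0$ otherwise. In the first case $\|s_l^i-\tilde s_l^i\|\le(u_l^i)^3$, in either order. In the second case it is at most $S_k$. Hence

$$\|\tilde s_l\|^2\le a_l,\qquad \|s_l-\tilde s_l\|\le S_ka_l,\qquad \|s_l\|^2\le S_k^2a_l.$$

Put

$$d_l=\mathbb E_l\langle\nabla V(x_l),\tilde s_l\rangle=f(x_l)^{-\rho}\sum_{i:\,\bar u_l^i\le1}\frac{\|\nabla_if(x_l)\|^2}{b_l^i}\ge0,\qquad Z_l=d_l-\langle\nabla V(x_l),\tilde s_l\rangle.$$

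Given the history, $Z_l$ has mean zero and lies in an interval of length $2\sqrt{2KV_la_l}$. Hoeffding's lemma gives $\mathbb E_le^{\theta Z_l}\le e^{\theta^2KV_la_l}$.

For each integer $j\ge1$, apply Ville's inequality with $\theta=2^{-j}$ and failure probability $2^{-j-1}\delta$. With probability at least $1-\delta/2$, for all $j$ and $k$,

$$\sum_{l<k}Z_l\le2^{-j}U_k+2^j\log(2^{j+1}/\delta),\qquad\text{where } U_k=1+K\bar V_kA_k.$$

Assume from now on that this and (6) both hold. Choosing $j$ with $\sqrt{U_k}<2^j\le2\sqrt{U_k}$ gives

$$\sum_{l<k}Z_l\le Q^C\bar V_k^{1/2}(1+\log\bar V_k)^{3/2}.$$

Now sum the inequality of Lemma 2.5 over the steps, and use $ab\le(a^2+b^2)/2$:

$$\begin{aligned}V_k+\sum_{l<k}d_l&\le V_1+\sum_{l<k}Z_l+\sqrt{2K\bar V_k}\,S_kA_k+\tfrac K2S_k^2A_k\\&\le\tfrac12\bar V_k+Q^CS_k^2(1+\log\bar V_k)^3.\end{aligned}\tag{7}$$

The last expression is nondecreasing in $k$, so it also bounds $\bar V_k$. Fix $\eta>0$, with $q(1+\eta)<q_{n,m}$ in the step-first order. Lemma 2.6(b) and (4) give

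$$\bar V_k\le Q^CS_k^{2(1+\eta)},\qquad \|g_k\|\le Q^Cb_1S_k^{q(1+\eta)}.$$

In the step-first order, Lemma 2.7 yields $S_{T+1}\le Q^C$. In the rate-first order $S_{T+1}=1$. In both cases $\bar V_{T+1}\le Q^C$, and (5)–(7) become

$$b_{T+1}^i\le Q^C\sqrt T,\qquad A_{T+1}\le Q^C,\qquad \sum_{l\le T}d_l\le Q^C.$$

So the pairs $(l,i)$ with $\bar u_l^i\le1$ contribute at most $Q^C\sqrt T$ to $\sum_{l\le T}\sum_i\|\nabla_if(x_l)\|^2$. There are at most $A_{T+1}$ other pairs, and each contributes at most $2K\bar V_{T+1}^q\le Q^C$. ∎

## 4 The Critical Depth of a Neural Network

Lemmas 2.7 and 2.8 involve only the size of the gradient, so they also apply to losses that do not satisfy (2). Let $x=(W_1,\dots,W_D)$, with the Frobenius norm, be the weights of a network of arbitrary widths with scalar output

$$\Phi(x;\xi)=W_D\,\phi(W_{D-1}\cdots\phi(W_1\xi)).$$

Here $\phi$ is the identity, the ReLU or a leaky ReLU. Gradients are computed by backpropagation, with any fixed value of $\phi'(0)$ in the last two cases. Given training pairs $(\xi_j,y_j)$ and weight decay $\lambda>0$, let

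$$f(x)=\frac1N\sum_{j=1}^N\ell\big(\Phi(x;\xi_j),y_j\big)+\frac\lambda2\|x\|^2.$$

Set $p=2D$ for the square loss $\ell(t,y)=(t-y)^2/2$. Set $p=D$ for the logistic loss $\ell(t,y)=\log(1+e^{-yt})$, where $y=\pm1$.

Call the data *coercive* if $\mathcal L(w)=\frac1N\sum_j\ell(\langle w,\xi_j\rangle,y_j)$ tends to infinity with $\|w\|$. For the square loss, this means that the inputs span the input space. For the logistic loss, it means that every $w\ne0$ has $y_j\langle w,\xi_j\rangle<0$ for some $j$.

**Theorem 4.1.** *Consider Algorithm 1 in the step-first order with $n=1$.*

**Case 1.** *Let $p<1+q^*$. For all $x_1,b_1$ there is $R$ such that $\sup_k\|x_k\|\le R$ for every sequence of mini-batches. For linear networks with full batches, moreover, $\sum_k\|\nabla f(x_k)\|^2<\infty$.*

**Case 2.** *Let $p\ge1+q^*$, let the network be linear, and let the data be coercive. For almost every $x_1$ there is $\bar b>0$ such that, whenever $b_1<\bar b$, the full-batch iterates satisfy $\|x_k\|\ge2^{2^{k-2}}$ for all $k\ge2$.*

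The proof is in Appendix A.3. The largest depth that is stable for every initial learning rate is therefore as follows.

| | Square loss | Logistic loss |
|---|---|---|
| WNGrad (1) | 3 | 6 |
| AdaGrad-Norm, step-first | 2 | 4 |

These depths do not depend on the widths or on the size of $\lambda$. Case 2 does not apply to the experiments of Wu et al., which use the rate-first order.

## 5 Conclusion

WNGrad can learn a learning rate when there is no Lipschitz constant to learn, provided the curvature grows like a power of the loss with exponent below $1/\sqrt2$. This threshold is exact in both the batch and the stochastic setting.

Three features of the method that look minor under a Lipschitz assumption each move the threshold. The quartic term raises it from $3/5$ to $1/\sqrt2$. Using $n$ learning rates lowers it to about $(\log n)/(2n)$. Updating the rate before the step raises it to $1$ for every $n$.

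Our divergent examples for $n\ge2$ are nonconvex, and we do not know whether convexity improves those thresholds.

## References

D. Bernstein, T. Perkins, S. Zilberstein and L. Finkelstein. Scheduling contract algorithms on multiple processors. *AAAI*, 2002.

M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

M. Crawshaw and M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.

M. Faw, L. Rout, C. Caramanis and S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. *COLT*, 2023.

A. Kupavskii and E. Welzl. Lower bounds for searching robots, some faulty. *PODC*, 2018.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

Y. Liu, Y. Ge, R. Pan, K. An and T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.

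T. Salimans and D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

B. Wang, H. Zhang, Z. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

X. Wu, R. Ward and L. Bottou. WNGrad: Learn the learning rate in gradient descent. arXiv:1803.02865, 2018.

J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## A Appendix

### A.1 Proofs of the lemmas

#### A.1.1 Proof of Lemma 2.5

We have

$$\nabla^2V=f^{-\rho}\nabla^2f-\rho f^{-\rho-1}\nabla f\,\nabla f^\top\preceq KI,$$

which gives the quadratic upper bound. Taking $y=x-\nabla V(x)/K$ and using $V(y)\ge0$ gives $\|\nabla V\|^2\le2KV$. The other bounds follow from $f\le V^{1/(1-\rho)}$ and $\nabla f=f^\rho\nabla V$. ∎

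#### A.1.2 Proof of Lemma 2.6

For (a), use $\|s_l^i\|\le\min\{S_k,u_l^i\}$ with $S_k\ge1$, and $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$. For (b), note that $(1+\log v)^3v^{-\eta/(1+\eta)}$ is bounded on $[1,\infty)$. ∎

#### A.1.3 Proof of Lemma 2.7

Choose $\alpha>0$ with $\bar q=q+2\alpha<q_{n,m}$, and put $X_0=\alpha^{-1}\log A$. Call $k\le T$ a *record* if

$$\log S_{k+1}>\max\{X_0,\log S_k\}.$$

Let $k_1<\dots<k_J$ be the records, and let $X_j=\log S_{k_j+1}$. Let $i_j$ be a block whose step at time $k_j$ has length $e^{X_j}$. Then $X_0<X_1<\dots<X_J$, and we have $\log S_{k_j}\le X_{j-1}$ and $\log S_{T+1}\le X_J$.

Define

$$\beta_j^i=\log A+m\sum_{1\le l\le j:\ i_l=i}X_l,\qquad \Psi_j=\prod_{i=1}^n\frac{\beta_j^i}{X_j}.$$

A step of length $e^X$ multiplies the $b$ of its block by at least $e^{mX}$. Hence $\log(b_{k_j}^i/b_1)\ge\beta_{j-1}^i-\log A$. For $i=i_j$, the hypothesis now gives

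$$X_j\le2\log A+qX_{j-1}-\beta_{j-1}^i\le\bar qX_{j-1}-\beta_{j-1}^i.\tag{8}$$

Thus $r=X_j/X_{j-1}$ lies in $(1,\bar q)$, and $\beta_{j-1}^i\le(\bar q-r)X_{j-1}$. Only this block's $\beta$ changes at the $j$-th record, so

$$\frac{\Psi_j}{\Psi_{j-1}}\ge h(r):=r^{-n}\Big(1+\frac{mr}{\bar q-r}\Big).$$

For $1<r<\bar q$, the inequality $h(r)>1$ is equivalent to $\bar q<r+mr/(r^n-1)$, which holds by (3). Also $h(1)>1$, and $h(r)\to\infty$ as $r\uparrow\bar q$. By continuity, $h\ge1+\theta$ on $[1,\bar q)$ for some $\theta>0$ depending only on $\bar q,n,m$.

On the other hand, $\beta_j^i\le(\bar q+m)X_j$ for all $i$ and $j$. This is true for $j=0$, follows from (8) when $i=i_j$, and persists otherwise because $X_j$ increases. Since $\Psi_0=\alpha^n$, we obtain

$$\alpha^n(1+\theta)^J\le\Psi_J\le(\bar q+m)^n.$$

So $J$ is bounded in terms of $q,n,m$. Finally, $\log S_{T+1}\le X_J\le\bar q^{\,J}\alpha^{-1}\log A$. ∎

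#### A.1.4 Proof of Lemma 2.8

Let $r=1+\sqrt m$, so that $r\sqrt m=m+\sqrt m$ and $q^*=r+r\sqrt m$. Then

$$\|s_k\|\ge\Gamma^{-k}z_k\|x_k\|^r\ge32\,\Gamma\|x_k\|^r.$$

Hence $\|x_{k+1}\|\ge\|s_k\|/2\ge\|x_k\|^r$ and $b_{k+1}\le2b_k\|s_k\|^m$. Since $m+\sqrt m<4$,

$$z_{k+1}\ge\frac{\|s_k\|^{\sqrt m}}{32\,b_k}\ge\frac{(32\,\Gamma)^{\sqrt m}}{32}\,z_k\ge\Gamma z_k.$$

The last claim follows from $\|x_2\|\sim\|g_1\|/b_1$ and $b_2\sim\|g_1\|^mb_1^{1-m}$. ∎

### A.2 Proofs of Theorems 2.2 and 2.3

**Theorem 2.2, Case 1.** Following Wu et al. (2018) and Ward et al. (2019), we separate the steps taken before and after $b$ reaches the curvature. Here that level depends on the trajectory.

Take $V$ and $q$ from Lemma 2.5. Let $V_k=V(x_k)$, $\bar V_k=\max_{l\le k}V_l$ and $H_k=\bar V_k^{(q-1)/2}$. Fix $k$. For $l<k$ we have $f(x_l)^\rho\le H_k$, so

$$V_{l+1}\le V_l+\sum_i\Big(\frac K2-\frac{\hat b_l^i}{H_k}\Big)\|s_l^i\|^2.$$

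Call $(l,i)$ *early* if $b_l^i<KH_k$. For all other pairs the bracket is at most $-\hat b_l^i/(2H_k)$. In each block the early times form an initial segment. Bound the last squared step of that segment by $S_k^2$, and sum the others using Lemma 2.6(a). This gives, for all $k'\le k$,

$$V_{k'}+\frac1{2H_k}\sum_{l<k'}\sum_i\frac{\|g_l^i\|^2}{\hat b_l^i}\le V_1+\frac{nK}2S_k^2\Big(1+4\log^+\frac{KH_k}{b_1}\Big).\tag{9}$$

In particular, $\bar V_k\le P^CS_k^2(1+\log\bar V_k)$. Fix $\eta>0$, with $q(1+\eta)<q_{n,m}$ in the step-first order. Lemmas 2.6(b) and 2.5 give

$$\bar V_k\le P^CS_k^{2(1+\eta)},\qquad \|g_k\|\le P^Cb_1S_k^{q(1+\eta)}.$$

By Lemma 2.7, or trivially in the rate-first order, $\sup_kS_k\le P^C$. Therefore $f(x_k)$, $\|g_k\|$ and $H_k$ are at most $P^C$ for all $k$, and (9) gives

$$\sum_{l\ge1}\sum_i\frac{\|g_l^i\|^2}{\hat b_l^i}\le P^C.$$

Next, $\hat b_l^i/b_l^i\le1+\|g_l\|^2/b_1^2\le P^C$, so

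$$b_{l+1}^i-b_l^i\le\frac{\|g_l^i\|^2}{b_l^i}\le P^C\frac{\|g_l^i\|^2}{\hat b_l^i}.$$

Summing gives $\sup_{l,i}b_l^i\le P^C$, and then $\sum_l\|g_l\|^2\le P^C$. ∎

**Theorem 2.2, Case 2.** Since $f\ge1$, the classes (2) increase with $\rho$. It suffices to treat $\rho=\rho^*$.

*Step-first order.* We prescribe the trajectory and then fit a loss to it. Let $r$ attain the minimum $q=q_{n,m}$ in (3). Put $t_k=\exp(ar^k)$, with $a$ so large that $t_0\ge10$ and $t_k\ge10t_{k-1}$ for $k\ge1$. Each block is one coordinate of $\mathbb R^n$. Let $i(k)\equiv k\pmod n$, and set

$$x_1=0,\qquad b_1=1,\qquad g_k=-t_k\,b_k^{i(k)}e_{i(k)}.$$

Then $x_{k+1}=x_k+t_ke_{i(k)}$. Since $\prod_l(1+t_l^{-2})<\infty$,

$$b_k^{i(k)}=\prod_{j\ge1:\ jn<k}(1+t_{k-jn}^2)^{m/2}=O\big(t_k^{m/(r^n-1)}\big).$$

As $t_k=t_{k-1}^r$, it follows that $\|g_k\|=O(t_{k-1}^q)$.

For $k\ge2$ we have $t_{k-1}\le\|x_k\|\le\frac{10}9t_{k-1}$. So the balls centered at $x_k$, with radii $R_1=1$ and $R_k=t_{k-1}/2$ for $k\ge2$, are disjoint and locally finite.

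Choose $M$ with $\|g_k\|\le MR_k^q$ for all $k$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. With $f_0(x)=(1+\|x\|^2)^{(q+1)/2}$, define

$$f(x)=f_0(x)+\sum_k\chi\Big(\frac{x-x_k}{R_k}\Big)\Big((M+1)R_k^{q+1}+\langle g_k,x-x_k\rangle-f_0(x)\Big).$$

On the $k$-th ball, $f$ is a convex combination of two functions that are at least $R_k^{q+1}$. The product rule gives $\|\nabla^2f\|=O(R_k^{q-1})$ there, uniformly in $k$. Elsewhere $f=f_0$. Hence (2) holds with $\rho=(q-1)/(q+1)$.

Since $\nabla f(x_k)=g_k$, the algorithm follows the prescribed trajectory. Along it, $f(x_k)\ge R_k^{q+1}$ and $\|g_k\|\ge t_k$ both tend to infinity.

*Rate-first order.* Let $h=2^{-m/2}$, and let $f$ depend on a single coordinate $t$ through

$$f(t)=1+h^{-t/h}\big(2-\sin(2\pi t/h)\big).$$

Then $|f'|+|f''|=O(f)$. Start at $t=0$ with $b_1=(2\pi+2\log h)/h>0$. We have $f'(jh)=-h^{-j}b_1$ for integers $j$. By induction, $u_k=1$, $b_k=h^{1-k}b_1$ and $x_k=(k-1)h$. So $f(x_k)$ and $|f'(x_k)|$ tend to infinity. ∎

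**Theorem 2.3.** Take $\Gamma=\max\{1,1/c\}$. For small $b_1$, the point $x_2$ lies outside the exceptional ball, which we may center at the origin. Also $\|x_2\|\ge2$ and $z_2\ge32\Gamma^3$. Now apply Lemma 2.8 inductively. ∎

### A.3 Proof of Theorem 4.1

**Case 1.** Here constants may depend on the network, the data, $\lambda$, $x_1$ and $b_1$, but not on the mini-batches.

Since $\phi(t)=t\phi'(t)$, backpropagation gives $\langle\nabla\Phi,x\rangle=D\Phi$ and $\|\nabla\Phi\|\le C\|x\|^{D-1}$. For both losses, $t\,\partial_t\ell(t,y_j)$ is bounded below. Put $q=\max\{p-1,1\}<q^*$ and $V_k=1+\|x_k\|^2$. Every mini-batch gradient then satisfies

$$\langle g_k,x_k\rangle\ge\lambda\|x_k\|^2-C_0,\qquad \|g_k\|\le CV_k^{q/2}.$$

Consequently,

$$V_{k+1}\le V_k-\frac{2}{b_k}\big(\lambda\|x_k\|^2-C_0\big)+\|s_k\|^2.\tag{10}$$

If $\lambda\|x_k\|^2\ge C_0$, then $V_{k+1}\le V_k+\|s_k\|^2$. Otherwise $V_{k+1}\le1+C_0/\lambda+2C_0/b_1+\|s_k\|^2$. Induction and Lemma 2.6(a) give

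$$V_k\le C+\sum_{l<k}\|s_l\|^2\le C+4S_k^2\log(b_k/b_1).\tag{11}$$

Whenever $\|s_k\|>1$, we have $b_k<CV_k^{q/2}$, and so $V_k\le CS_k^2(1+\log V_k)$. At such times Lemma 2.6(b) gives $\|g_k\|\le CS_k^{q(1+\eta)}$, where we choose $\eta>0$ with $q(1+\eta)<q^*$. Lemma 2.7 now shows that $\sup_kS_k\le C$.

By (11), for all $k$,

$$b_k\|s_k\|^2=\frac{\|g_k\|^2}{b_k}\le\frac{C(1+\log(b_k/b_1))^q}{b_k}\le C_1.$$

Thus (10) becomes $V_{k+1}\le V_k-(2\lambda\|x_k\|^2-C_2)/b_k$, with $C_2=2C_0+C_1$. By induction,

$$V_k\le\max\{V_1,\ 1+C_2/(2\lambda)+C_2/b_1\}.$$

For a linear network, $f$ is smooth and nonnegative. Multiply it by a smooth, nonnegative, compactly supported cutoff that equals $1$ on an open ball containing the iterates, and add $1$. This gives a function in some $\mathcal F(0,K)$ with the same full-batch trajectory, and Theorem 2.2 applies. ∎

**Case 2.** The gradient of a linear network is small in some directions, so Theorem 2.3 does not apply directly. We show that the trajectory stays far enough from those directions.

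*Notation.* At a point $x$, let $w=(W_D\cdots W_1)^\top$. For $0\le i\le D$, put

$$a_i=(W_D\cdots W_{i+1})^\top,\qquad v_i=W_i\cdots W_1\nabla\mathcal L(w),$$

so that $a_0=w$, $a_D=1$ and $v_0=\nabla\mathcal L(w)$. The number $\omega=\langle a_i,v_i\rangle$ does not depend on $i$, and

$$\nabla_{W_i}f=a_iv_{i-1}^\top+\lambda W_i,\qquad \langle\nabla f,x\rangle=D\omega+\lambda\|x\|^2.\tag{12}$$

By convexity, $\omega\ge\mathcal L(w)-\mathcal L(0)$. For coercive data, $\mathcal L(w)$ grows like $\|w\|^{p/D}$, while $\|v_0\|=O(\|w\|^{p/D-1})$. So there are $\theta\in(0,1]$ and $R_0>0$ such that

$$\omega\ge\theta\|w\|^{p/D}\quad\text{and}\quad\omega\ge\theta\|w\|\|v_0\|\qquad\text{when }\|w\|\ge R_0.\tag{13}$$

*The first step.* The product of the $D$ matrices that make up $\nabla f(x_1)$ is an analytic function of $x_1$. It is not identically zero, because $D\ge3$ and hence $\nabla f(x)=\lambda x+O(\|x\|^2)$ near $0$. It is therefore nonzero for almost every $x_1$. Fix such a point.

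As $b_1\to0$, we have $x_2/\|x_2\|\to-g_1/\|g_1\|$. So for some $\tau\in(0,1]$ and all small $b_1$, the point $x_2$ satisfies $\|w\|\ge\tau\|x_2\|^D$. Set

$$\gamma=\frac{\theta\tau}2,\qquad \nu=\frac{\gamma^{D-1}}2,\qquad M=\frac2{\theta\nu},\qquad \Gamma=\frac{(\sqrt D\,M)^p}{\theta\nu^2}.$$

*The induction.* We claim that, if $b_1$ is small enough, the following hold at $x_k$ for all $k\ge2$:

(a) $\|x_k\|\ge\|x_2\|^{2^{k-2}}$ and $z_k\ge32\,\Gamma^{k+1}$;

(b) $\|w\|\ge\nu\prod_i\|W_i\|$ and $\max_i\|W_i\|\le M^k\min_i\|W_i\|$;

(c) $\gamma_i:=\omega/(\|a_i\|\|v_i\|)\ge\gamma(1+2^{2-k})$ for $1\le i<D$.

For $k=2$, (a) follows from Lemma 2.8. Statement (b) follows from $\tau\|x_2\|^D\le\|w\|\le\prod_i\|W_i\|$. Statement (c) follows from (13) and $\|a_i\|\|v_i\|\le\|v_0\|\prod_j\|W_j\|$.

Assume the claim at time $k$. By (b),

$$\|w\|\ge\nu\Big(\frac{\|x_k\|}{\sqrt D\,M^k}\Big)^D.$$

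By (a), this exceeds $R_0$ once $\|x_2\|$ is large enough, uniformly in $k$. Then (13) gives $\omega\ge\Gamma^{-k}\|x_k\|^p$, and (12) gives $\|g_k\|\ge\Gamma^{-k}\|x_k\|^{p-1}$. Since $p-1\ge q^*$, Lemma 2.8 proves (a) at time $k+1$.

From $\omega=a_i^\top W_iv_{i-1}$, together with (b) and (13), we get

$$\frac{\omega}{\|W_i\|}\le\|a_i\|\|v_{i-1}\|\le\frac{\omega}{\theta\nu\|W_i\|}.\tag{14}$$

Use primes for time $k+1$, and hats for vectors scaled to unit length. The update is

$$-b_kW_i'=a_iv_{i-1}^\top+(\lambda-b_k)W_i.$$

Since $z_k\ge1$, we have $b_k\le\|x_k\|^{m+\sqrt m}\le\|x_k\|^{p-3}$. By (14), the norm of the second term divided by that of the first is at most

$$\frac{(\lambda+b_k)\|x_k\|^2}{\omega}\le\epsilon_k:=\frac{(\lambda+1)\Gamma^k}{\|x_k\|}.$$

By (a), we can make $2^k\epsilon_k$ as small as we wish, uniformly in $k$, by taking $\|x_2\|$ large. With $t_i=\|a_i\|\|v_{i-1}\|/b_k$, we thus have

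$$W_i'=-t_i\big(\hat a_i\hat v_{i-1}^\top+O(\epsilon_k)\big).$$

Here and below, implied constants do not depend on $k$ or $b_1$. Multiplying these matrices and using $\langle\hat a_j,\hat v_j\rangle=\gamma_j$ gives

$$a_i'=\pm\Big(\prod_{j>i}t_j\Big)\Big[\Big(\prod_{i<j<D}\gamma_j\Big)\hat v_i+O(\epsilon_k)\Big]\qquad(0\le i<D),\tag{15}$$

$$W_i'\cdots W_1'=\pm\Big(\prod_{j\le i}t_j\Big)\Big[\Big(\prod_{1\le j<i}\gamma_j\Big)\hat a_i\hat v_0^\top+O(\epsilon_k)\Big]\qquad(1\le i<D).\tag{16}$$

We have $\|W_i'\|=t_i(1+O(\epsilon_k))$. So (15) with $i=0$ gives the first part of (b) at time $k+1$. By (14), $\max_it_i/\min_it_i\le M^k/(\theta\nu)=M^{k+1}/2$, which gives the second part. In particular, (13) applies at time $k+1$.

By (15), $\hat w'=\pm\hat v_0+O(\epsilon_k)$. Hence (13) gives $|\langle\hat v_0,\hat v_0'\rangle|\ge\theta/2$. Applying (16) to $v_0'$ and using (15) again, we find for $1\le i<D$ that

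$$\hat v_i'=\pm\hat a_i+O(\epsilon_k),\qquad \hat a_i'=\pm\hat v_i+O(\epsilon_k).$$

Thus an overshoot nearly exchanges the two directions at each hidden layer. Since $\omega'>0$, we conclude that

$$\gamma_i'=\gamma_i+O(\epsilon_k)\ge\gamma_i-\gamma2^{1-k}.$$

This proves (c) at time $k+1$ and completes the induction. Statement (a), with $\|x_2\|\ge2$, is the conclusion of the theorem. ∎
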